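# When Nonstationary Matérn Processes Extrapolate Exactly to the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where a Gaussian process (GP) with the nonstationary Matérn covariance of Paciorek and Schervish can be predicted without error, given its kernel matrices and its values on a set $E$. For any kernel matrices, the kriging variance is at least an average of one-dimensional kriging variances over the projections of $E$. We find a sharp threshold at which this bound becomes an exact formula.

Let the process have smoothness $\nu$. Let the kernel matrices be built from independent Matérn GPs of smoothness $\alpha$, through an everywhere analytic parameterization that uses all their degrees of freedom. Let $E$ be a connected finite union of $d$-dimensional Lipschitz patches. If $\alpha\le\nu+d/2$, then almost surely the bound is attained, and the values on $E$ determine the process on the convex hull of $E$ and nowhere else. If $\alpha>\nu+d/2$, then almost surely they determine no value outside $E$.

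Exact extrapolation can therefore occur for a nondifferentiable process with continuously differentiable kernel matrices. It never occurs from a compact set when the kernels vary only in size. With noisy data, the variance away from the data can decay at most logarithmically.

## The General Problem of Exact Extrapolation

Under a squared exponential covariance, the values of a GP on any small ball determine it everywhere. This is a standard reason to prefer the Matérn covariance (Stein 1999). Paciorek and Schervish (2003) made the Matérn form nonstationary by attaching a positive definite kernel matrix $\Sigma(x)$ to each input $x\in\mathbb R^P$. For a stationary correlation $R$ valid in every dimension, their correlation is

$$R^{NS}(x,y)=c(\Sigma(x),\Sigma(y))\,R\big(\sqrt{Q_{xy}}\big),$$

$$c(A,B)=\frac{|A|^{1/4}|B|^{1/4}}{|(A+B)/2|^{1/2}},\qquad Q_{xy}=(x-y)^T\Big(\frac{\Sigma(x)+\Sigma(y)}2\Big)^{-1}(x-y).$$

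When $\Sigma(\cdot)$ is smooth, this keeps the differentiability of $R$. Does it also keep the Matérn protection against exact extrapolation?

Let $f\sim\mathrm{GP}(0,R^{NS})$. For a nonempty closed set $E$, define

$$V(x\mid E)=\operatorname{Var}\big(f(x)\mid f(y),\,y\in E\big),\qquad D(E)=\{x:V(x\mid E)=0\}.$$

All variances are conditional on the whole field $\Sigma(\cdot)$. Our goal is to find $D(E)$.

## Current Results

- For the stationary Matérn covariance, $D(E)=E$. This is the no-empty-ball property of Vazquez and Bect (2010). Karvonen and Oates (2026) study its failure for analytic covariances.
- For $R^{NS}$, Dunlop et al. (2018) prove strict positive definiteness, which gives $D(E)=E$ for finite $E$.
- Osborne and Teckentrup (2023) give error bounds when the data fill the domain. They identify the reproducing kernel Hilbert space (RKHS) of warped and mixture covariances, but not that of $R^{NS}$.
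- We know of no earlier determination of $D(E)$ for the nonstationary Matérn covariance and infinite $E$. The extrapolation found below does not come from analyticity in the input. It comes from variation in the shape of the kernels.

## A Plane-Wave Representation

- By Schoenberg (1938), a continuous correlation valid in every dimension has the form $R(\tau)=\int e^{-\tau^2t^2/2}\rho(dt)$, where $\rho$ is a symmetric probability measure on $\mathbb R$.

- Let $\mathcal S$ be the set of positive definite matrices, $\gamma_A$ the $N(0,A^{-1})$ density, and $\Omega=\{\omega\in\mathbb R^P:\omega_1>0\}$. In $L=L^2(\Omega\times\mathbb R,\,d\omega\,\rho(dt))$, put
$$\Phi_{y,A}(\omega,t)=\sqrt{2\gamma_A(\omega)}\;e^{it\,\omega\cdot y}.$$
Since $\sqrt{\gamma_A\gamma_B}=c(A,B)\gamma_{(A+B)/2}$ and $\rho$ is symmetric,
$$\langle\Phi_{x,\Sigma(x)},\Phi_{y,\Sigma(y)}\rangle=R^{NS}(x,y).$$
This rewrites the scale mixture of Paciorek and Schervish in the turning-bands form of Matheron (1973). Emery and Arroyo (2018) use a related spectral form for simulation.

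- Let $M_\Sigma(E)$ be the closed span of the $\Phi_{y,\Sigma(y)}$, $y\in E$. Then $V(x\mid E)$ is the squared distance from $\Phi_{x,\Sigma(x)}$ to $M_\Sigma(E)$. Complex coefficients change nothing, because the inner products are real.

- For $g\in L$, define
$$G_\omega(b)=\int e^{itb}\,\overline{g(\omega,t)}\,\rho(dt),\qquad u_g(y,A)=\int_\Omega e^{-\omega^TA\omega/4}\,G_\omega(\omega\cdot y)\,d\omega .$$
The function $u_g$ is jointly continuous and analytic in $A$. It is a positive multiple of $\langle\Phi_{y,A},g\rangle$. Hence
$$x\notin D(E)\iff\text{some }g\text{ has }u_g(y,\Sigma(y))=0\text{ on }E\text{ and }u_g(x,\Sigma(x))\neq0.\tag{1}$$

## A Lower Bound from Projections

Let $X$ be the stationary GP on the line with spectral measure $\rho$, and let $v(a\mid F)=\operatorname{Var}(X(a)\mid X(b),\,b\in F)$. Writing $\omega\cdot E=\{\omega\cdot y:y\in E\}$, define

$$V_*(x\mid E)=\int_{\mathbb R^P}v(\omega\cdot x\mid\omega\cdot E)\,\gamma_{\Sigma(x)}(\omega)\,d\omega .$$

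This does not involve the kernel matrices at the observed points. Let $M(E)$ be the closed span of all $\Phi_{y,A}$ with $y\in E$ and $A\in\mathcal S$.

- **Theorem 1.** For every $R$ as above, the squared distance from $\Phi_{x,\Sigma(x)}$ to $M(E)$ is $V_*(x\mid E)$. Consequently $V(x\mid E)\ge V_*(x\mid E)$ for every field $\Sigma(\cdot)$.

## Proof of Theorem 1

- Suppose $u_g(y,A)=0$ for all $A\in\mathcal S$. The function $\omega\mapsto G_\omega(\omega\cdot y)$ lies in $L^2(\Omega)$. Extend it evenly to $\mathbb R^P$.

  Differentiating in $A$ at $A=I$ shows that it is orthogonal to $p(\omega)e^{-|\omega|^2/4}$ for every even polynomial $p$. Symmetry gives the same for odd $p$. The Hermite functions are complete, so $G_\omega(\omega\cdot y)=0$ for almost every $\omega$.

- Apply this on a countable dense subset of $E$. Since $G_\omega$ is continuous, $g\perp M(E)$ exactly when $G_\omega$ vanishes on $\omega\cdot E$ for almost every $\omega$.

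- Let $\Pi_\omega$ project $L^2(\rho)$ onto the closed span of $\{e^{itb}:b\in\omega\cdot E\}$. Gram–Schmidt on the countable subset shows that $\Pi_\omega$ is measurable in $\omega$. By the previous step, projection onto $M(E)^\perp$ acts as $1-\Pi_\omega$ for each $\omega$.

  The squared distance is therefore $\int_\Omega2\gamma_{\Sigma(x)}(\omega)\,v(\omega\cdot x\mid\omega\cdot E)\,d\omega$, which equals $V_*$ by symmetry. The inequality follows from $M_\Sigma(E)\subset M(E)$. ∎

## Limits on Extrapolation for the Matérn Form

From now on, $R(\tau)=\frac{1}{\Gamma(\nu)2^{\nu-1}}(2\sqrt\nu\,\tau)^\nu K_\nu(2\sqrt\nu\,\tau)$. Then $\rho$ has density proportional to $|t|^{-2\nu-1}e^{-2\nu/t^2}$.

Put $s=\nu+P/2$. The stationary Matérn RKHS is the Sobolev space $H^s=H^s(\mathbb R^P)$ (Wendland 2005). Because $s>P/2$, this space is an algebra of bounded continuous functions, and a smooth function of finitely many of its elements is locally in $H^s$ (Runst and Sickel 1996). We write $C$ for constants that may change from line to line.

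Let $\widehat E$ be the set of points $x$ such that every hyperplane through $x$ meets $E$:

$$\widehat E=\{x:\ \omega\cdot x\in\omega\cdot E\text{ for all }\omega\}.$$

If $E$ is compact and connected, each $\omega\cdot E$ is an interval, so $\widehat E$ is the convex hull of $E$.

- **Theorem 2.** Let $E$ be compact.
  - (a) For every $\Sigma(\cdot)$, $V_*(x\mid E)=0$ exactly when $x\in\widehat E$. Hence $E\subset D(E)\subset\widehat E$.
  - (b) If $\Sigma(y)=\lambda(y)A_0$ for a fixed $A_0\in\mathcal S$ and any positive function $\lambda$, then $D(E)=E$.
  - (c) If the entries of $\Sigma(\cdot)$ agree on $E$ with functions in $H^s$, then $D(E)=E$.

## Proof of Theorem 2

Normalize Fourier transforms so that $\phi(y)=\int e^{i\xi\cdot y}\hat\phi(\xi)\,d\xi$. Let $\psi(z)=\int_1^2e^{-\lambda z}d\lambda$. This function is entire, positive on $\mathbb R$, and has $\psi(0)=1$.

**Lemma 1.**

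1. For $g\in L$, the map $A\mapsto u_g(\cdot,A)$ is holomorphic, with values in $H^s$, on the complex symmetric matrices with positive definite real part.
2. Let $\phi\in H^s$, and let $\ell$ be measurable with $C^{-1}(1+|\xi|^2)^{-1}\le\ell(\xi)\le C$ wherever $\hat\phi(\xi)\ne0$. Then some $g\in L$ has
$$u_g(y,A)=\int e^{i\xi\cdot y}\,\hat\phi(\xi)\,\psi\big(\ell(\xi)\,\xi^TA\xi\big)\,d\xi .$$
3. In any dimension and for any $r\ge0$, each $\phi_0\in H^r$ agrees on any given ball with some $\phi\in H^r$ whose Fourier transform vanishes near $0$.

*Proof.* (1) For $\kappa>0$, the function $u_g(\cdot,\kappa I)$ lies in a stationary Matérn RKHS, with norm at most $C\|g\|$. When $\operatorname{Re}A\succ\kappa I$, we obtain $u_g(\cdot,A)$ from it by replacing $\bar g$ with $e^{-\omega^T(A-\kappa I)\omega/4}\bar g$. This element of $L$ is holomorphic in $A$.

(2) The substitution $(\xi,w)=(t\omega,\,1/(4t^2))$ maps $\Omega\times\mathbb R$ bijectively onto $\mathbb R^P\times(0,\infty)$, up to null sets. It turns $\omega^TA\omega/4$ into $w\,\xi^TA\xi$. It turns $d\omega\,\rho(dt)$ into $\mu(w)\,d\xi\,dw$, with $\mu(w)\propto w^{s-1}e^{-8\nu w}$. Take
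$$\bar g=\frac{\hat\phi(\xi)\,\mathbf 1\{\ell(\xi)<w<2\ell(\xi)\}}{\ell(\xi)\,\mu(w)} .$$
Then $\|g\|^2\le C\int|\hat\phi|^2\ell^{-s}\,d\xi<\infty$, and integrating over $w$ gives the formula.

(3) Let $\chi\in C_c^\infty$ equal $1$ on the ball, and let $\Lambda_\delta$ be the Fourier projection onto $|\xi|<\delta$. The Fourier transform of $\chi h$ is bounded by $C\|h\|_{L^2}$. So $h\mapsto\Lambda_\delta(\chi h)$ has norm less than $1$ on $H^r$ for small $\delta$. Solve $h-\Lambda_\delta(\chi h)=\phi_0$ and set $\phi=\chi h-\Lambda_\delta(\chi h)$. ∎

- **Part (a).** If $x\in\widehat E$, the integrand defining $V_*$ vanishes. Otherwise the set of $\omega$ with $\omega\cdot x\notin\omega\cdot E$ is nonempty and open.

  For such $\omega$, Lemma 1(3) gives $\phi\in H^{\nu+1/2}(\mathbb R)$ that equals $1$ at $\omega\cdot x$ and $0$ on $\omega\cdot E$, with $\hat\phi=0$ near the origin. The ratio of $\hat\phi$ to the density of $\rho$ then lies in $L^2(\rho)$. Integration against it separates $e^{it\,\omega\cdot x}$ from the span of $\{e^{itb}:b\in\omega\cdot E\}$. Hence $v(\omega\cdot x\mid\omega\cdot E)>0$, and so $V_*>0$.

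- **Part (b).** Let $x\notin E$. By Lemma 1(3), choose $\phi\in H^s$ with $\phi(x)=1$, $\phi=0$ on $E$, and $\hat\phi=0$ near the origin. Lemma 1(2) with $\ell(\xi)=1/(\xi^TA_0\xi)$ gives $u_g(y,\lambda A_0)=\psi(\lambda)\phi(y)$. Now apply (1).

- **Part (c).** Let $x\notin E$. Choose a real symmetric matrix function $\tilde\Sigma$ with entries in $H^s$ that equals $\Sigma$ on $E\cup\{x\}$. Define
$$T\phi(y)=\int e^{i\xi\cdot y}\,\hat\phi(\xi)\,\psi\Big(\varepsilon\,\frac{\xi^T\tilde\Sigma(y)\xi}{1+|\xi|^2}\Big)d\xi .$$
Expand $\psi(z)=\sum_j\psi_jz^j$. The $j$th term of $T$ is $\psi_j\varepsilon^j$ times a sum of $P^{2j}$ operators. Each is a Fourier multiplier bounded by $1$, followed by multiplication by $j$ entries of $\tilde\Sigma$.

  Since $H^s$ is an algebra, $\|T-I\|_{H^s\to H^s}\le\sum_{j\ge1}|\psi_j|(C\varepsilon)^j<1$ for small $\varepsilon$. We can therefore choose $\phi$ with $T\phi(x)=1$ and $T\phi=0$ on $E$. Apply Lemma 1(2) with $\ell=\varepsilon/(1+|\xi|^2)$, and then (1). ∎

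## Kernel Matrices Drawn from GP Priors

- Following Paciorek and Schervish, we build the kernels from stationary GPs: $\Sigma(y)=\Psi(Z(y))$.
  - The components $Z_1,\dots,Z_m$ are independent centered Matérn GPs with common smoothness $\alpha>0$ and continuous paths. Their variances and scales are arbitrary positive numbers.
  - The map $\Psi:\mathbb R^m\to\mathcal S$ is real analytic on an open set $O$ whose complement has measure zero. Constant means can be absorbed into $\Psi$.

- Call $\Psi$ **full** if it maps every nonempty open subset of $O$ to a set with nonempty interior in $\mathcal S$.
  - The matrix exponential and log-Cholesky parameterizations are full, with $O=\mathbb R^m$.
  - The two-dimensional spectral parameterization of Paciorek and Schervish uses $Z=(a,b,\log\lambda_1,\log\lambda_2)$, where $(a,b)$ is an unnormalized eigenvector. It is full with $O=\{(a,b)\ne0\}$, being a submersion wherever $\lambda_1\neq\lambda_2$.

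- For a bounded set $F$, let $h_n(F)$ be the infimum of the radii $h$ such that $n$ balls of radius $h$ cover $F$. Let $\beta>0$.
  - A closed set $E$ is **$\beta$-thick** if $\sum_nh_n(E\cap B)^\beta=\infty$ for every open ball $B$ meeting $E$.
  - A compact set $E$ is **$\beta$-thin** if $\sum_nh_n(E)^\beta<\infty$.

- **Theorem 3.**
  - (a) Let $\Psi$ be full, $E$ be $\beta$-thick, and $\alpha\le\nu+\beta/2$. Then almost surely
$$V(x\mid E)=\int v(\omega\cdot x\mid\omega\cdot E)\,\gamma_{\Sigma(x)}(\omega)\,d\omega\qquad\text{for all }x\in\mathbb R^P.$$
  In particular, $D(E)=\widehat E$ almost surely if $E$ is compact.
  - (b) Let $E$ be $\beta$-thin and $\alpha\ge\nu+\beta/2$. Then $D(E)=E$ almost surely on the event $Z(E)\subset O$.

A *$d$-dimensional Lipschitz patch* is a bi-Lipschitz image of $[0,1]^d$, where $1\le d\le P$. A finite union of such patches has $h_n\asymp n^{-1/d}$, both globally and in each ball that meets it. It is therefore $d$-thick, and $\beta$-thin for all $\beta>d$.

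- **Corollary.** Let $\Psi$ be full with $O=\mathbb R^m$, and let $E$ be a connected finite union of $d$-dimensional Lipschitz patches. Almost surely,
$$D(E)=\begin{cases}\operatorname{conv}E&\text{if }\alpha\le\nu+d/2,\\ E&\text{if }\alpha>\nu+d/2.\end{cases}$$

## Proof of Theorem 3

For (a) we show that $M_\Sigma(E)=M(E)$. In words, one kernel matrix at each site reveals as much as all kernel matrices would. Otherwise $Z$ would satisfy an analytic equation with $H^s$ coefficients, and Lemmas 2 and 3 show that it is too rough to do so.

We use two published tools.

- **Paths in an RKHS.** A centered GP on a set $F$ lies in a given RKHS $\mathcal K$ on $F$ with probability zero, unless its own RKHS is contained in $\mathcal K$ with Hilbert–Schmidt inclusion. This is Theorem 7.4 of Lukić and Beder (2001), which extends Driscoll (1973). See also Steinwart (2024, Theorem 1.2).
- **Wavelets** (Meyer 1992). Fix a compactly supported orthonormal wavelet basis with sufficiently many derivatives and vanishing moments, counting the scaling functions in level $0$. Then $\|b\|_{H^s}^2$ is comparable to the sum of the squared coefficients of $b$, with weight $4^{js}$ at level $j$. The expansion of a continuous function converges locally uniformly.

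**Lemma 2.** Let $F$ be bounded with $\sum_nh_n(F)^\beta=\infty$, and let $\alpha\le\nu+\beta/2$. Let $W_1,W_2,\dots$ be fixed bounded real functions on $F$, such that $\epsilon_k=\sup_F|W_k|$ decays faster than every power of $k$. Then almost surely $Z_1|_F$ is not of the form
$$\sum_kb_kW_k\qquad\text{with real }b_k,\quad\sum_k\|b_k\|_{H^s}^2<\infty .$$

*Proof.* With the quotient norm, these sums form an RKHS $\mathcal K$ on $F$. The RKHS $\mathcal G$ of $Z_1|_F$ consists of the restrictions of $H^{\alpha+P/2}$. Suppose that $\mathcal G\subset\mathcal K$ with Hilbert–Schmidt inclusion. We derive a contradiction.

Write $h_n=h_n(F)$, $h_0=h_1$, and $S_N=\sum_{n=0}^Nh_n^\beta$. For an operator $T$, let $a_n(T)$ be its distance from the operators of rank at most $n$. Put
$$\sigma_n=a_n(\mathcal G\to\mathcal K),\qquad e_n=a_n(\mathcal K\to\ell^\infty(F)).$$
Then $\sum_n\sigma_n^2<\infty$ and $a_{2n}(\mathcal G\to\ell^\infty(F))\le\sigma_ne_n$.

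- *A lower bound.* For $n\ge1$, choose greedily $4n$ points $y_i\in F$ with mutual distances at least $h=h_{4n}/2$. Let $\chi$ be smooth, supported in $|y|<1/2$, with $\chi(0)=1$. For $z\in\mathbb R^{4n}$,
$$\Big\|\sum_iz_i\,\chi\big((\cdot-y_i)/h\big)\Big\|_{H^r}\le Ch^{P/2-r}|z|_2 .$$
This holds for integers $r\ge0$ because the supports are disjoint, and for other $r>0$ by interpolation. Taking $r=\alpha+P/2$ and evaluating at the $y_i$ gives
$$a_{2n}(\ell_2^{4n}\to\ell_\infty^{4n})\le Ch^{-\alpha}\,a_{2n}(\mathcal G\to\ell^\infty(F)).$$

  The left side is at least $2^{-1/2}$. Indeed, the orthogonal projection onto the kernel of an operator of rank at most $2n$ has trace at least $2n$, hence a diagonal entry at least $1/2$. That kernel therefore contains a unit vector with a coordinate at least $2^{-1/2}$. Since $\alpha\le\nu+\beta/2$, we obtain
$$h_{4n}^{\nu+\beta/2}\le C\sigma_ne_n.\tag{2}$$

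- *An upper bound.* Truncate the wavelet expansion of $b\in H^s$ at a level $j$ with $2^{-j}\asymp h_N$. The uniform error is at most $Ch_N^\nu\|b\|_{H^s}$. The truncation is a combination of scaling functions of width comparable to $h_N$, and at most $C_0N$ of them meet $F$, for a fixed integer $C_0$. Hence
$$a_n(H^s\to\ell^\infty(F))\le Ch^\nu_{\lfloor n/C_0\rfloor}.$$

  Allot rank $\lfloor n/(2k^2)\rfloor$ to the $k$th summand of $\sum b_kW_k$. The total rank is at most $n$. With $n_k=\lfloor n/(2C_0k^2)\rfloor$, this gives
$$e_n\le C\sum_k\epsilon_kh_{n_k}^\nu\le C\sup_kk^2\epsilon_kh_{n_k}^\nu,$$
and therefore $e_n^{\beta/\nu}\le C\sum_k(k^2\epsilon_k)^{\beta/\nu}h_{n_k}^\beta$. As $n$ varies, $n_k$ takes each value at most $2C_0k^2$ times. The decay of $\epsilon_k$ now gives
$$\sum_{n\le N}e_n^{\beta/\nu}\le CS_N.\tag{3}$$

- *Comparison.* Let $\theta=\beta/(2\nu+\beta)$. By (2), $h_{4n}^\beta\le C(\sigma_n^2)^\theta(e_n^{\beta/\nu})^{1-\theta}$. Monotonicity of $h_n$, Hölder's inequality and (3) yield
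$$\tfrac14S_N\le\sum_{n=0}^Nh_{4n}^\beta\le C+CS_N^{1-\theta}.$$
So $S_N$ is bounded, contrary to hypothesis. ∎

**Lemma 3.** Let $E$ be $\beta$-thick and $\alpha\le\nu+\beta/2$. Almost surely, the following holds for every $y_0\in E$ and every holomorphic map $z\mapsto U(\cdot,z)\in H^s$ defined near $Z(y_0)$ in $\mathbb C^m$. If $U(y,Z(y))=0$ for all $y\in E$ near $y_0$, then $U(y_0,z)=0$ for all $z$ near $Z(y_0)$.

*Proof.*

- *The exceptional event.* Fix an index $j$, a rational open ball $B$ meeting $E$, a vector $q\in\mathbb Q^{m-1}$ and a rational $r>0$. Write $Z'$ for the components other than $Z_j$. For multi-indices $k$, put $W_k=((Z'-q)/r)^k$.

  Consider the event that, on $E\cap B$, we have $|Z'-q|_\infty\le r/2$ and $Z_j$ has the form in Lemma 2. This event is measurable, since the RKHS norm can be computed on a countable dense set. The first condition gives $|W_k|\le2^{-|k|}$, which is the required decay when the multi-indices are listed by degree. Conditioning on $Z'$, Lemma 2 shows that the event has probability zero. Discard these countably many events.

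- *First derivatives vanish.* Suppose some first derivative of $U$ in $z$, say $\partial_1U$, is nonzero at $(y_0,Z(y_0))$. By Rouché's theorem, we can choose a circle $\Gamma$ about $Z_1(y_0)$, a ball $B_0$ about $y_0$ and a polydisc $\Delta$ about $Z'(y_0)$ with the following property. For $y\in\overline{B_0}$ and $z'\in\Delta$, the function $U(y,\cdot,z')$ has exactly one zero inside $\Gamma$ and none on it. That zero is
$$J(y,z')=\frac1{2\pi i}\oint_\Gamma\zeta\,\frac{\partial_1U(y,\zeta,z')}{U(y,\zeta,z')}\,d\zeta .$$

  The restrictions of $H^s$ to $B_0$ form a unital Banach algebra, in which functions with no zero on $\overline{B_0}$ are invertible. So $z'\mapsto J(\cdot,z')$ is holomorphic with values in this algebra.

  Choose rational $q,r$ such that $|Z'(y_0)-q|_\infty<r/2$ and the closed polydisc of radius $2r$ about $q$ lies in $\Delta$. By Cauchy's estimates, on $B_0$,
$$J(\cdot,z')=\sum_kb_k\,\big((z'-q)/r\big)^k,\qquad\|b_k\|_{H^s}\le C2^{-|k|}.$$
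For a small enough rational ball $B\ni y_0$, continuity gives $|Z'-q|_\infty\le r/2$ and $Z_1(y)=J(y,Z'(y))$ on $E\cap B$. Taking real parts puts us in a discarded event. So all first derivatives in $z$ vanish at $(y_0,Z(y_0))$.

- *Induction.* The same argument applies at every point of $E$ near $y_0$. Hence each $\partial_jU$ again satisfies the hypothesis of the lemma. By induction, every derivative of $U(y_0,\cdot)$ vanishes at $Z(y_0)$. ∎

We can now prove the theorem.

- **Part (a).** The set $E_0=\{y\in E:Z(y)\in O\}$ is relatively open. It is almost surely dense in $E$, because each $Z(y)$ has a density.

  Let $g\perp M_\Sigma(E_0)$ and $y_0\in E_0$. By Lemma 1(1), we can apply Lemma 3 to $U(y,z)=u_g(y,\Psi(z))$. Since $\Psi$ is full, $u_g(y_0,\cdot)$ vanishes on an open subset of $\mathcal S$, and therefore on all of $\mathcal S$. By continuity, $u_g=0$ on $E\times\mathcal S$. Thus
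$$M_\Sigma(E_0)=M_\Sigma(E)=M(E).\tag{4}$$
Theorems 1 and 2(a) finish the proof.

- **Part (b).** In the wavelet expansion of $Z_i$, keep only the terms whose supports meet $E$. The resulting series $\tilde Z_i$ equals $Z_i$ on $E$. The number of terms kept at level $j$ satisfies
$$N_j\le C\big(1+\#\{n\ge1:h_n(E)\ge2^{-j}\}\big).$$
The spectral density of $Z_i$ is at most $C|\xi|^{-2\alpha-P}$. By scaling and the vanishing moments, each coefficient at level $j$ has variance at most $C2^{-j(2\alpha+P)}$. Therefore
$$\mathbb E\|\tilde Z_i\|_{H^s}^2\le C\sum_jN_j\,2^{-2j(\alpha-\nu)}\le C\sum_jN_j\,2^{-j\beta}\le C+C\sum_nh_n(E)^\beta<\infty .$$

  If $Z(E)\subset O$, then $\Psi$ agrees on the compact set $Z(E)$ with a smooth function on $\mathbb R^m$. Composing that function with $\tilde Z$ and multiplying by a cutoff gives an $H^s$ extension of $\Sigma|_E$. Theorem 2(c) applies. ∎

## Diagonal Kernel Matrices

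Diagonal kernel matrices, as in Gibbs (1997), are not a full parameterization when $P\ge2$. For solid regions they nevertheless have the same threshold.

- **Theorem 4.** Let $\Sigma=\operatorname{diag}(e^{Z_1},\dots,e^{Z_P})$, and let $E$ be the closure of a bounded connected open set $E'$. Almost surely, $D(E)=\operatorname{conv}E$ if $\alpha\le\nu+P/2$, and $D(E)=E$ otherwise.

*Proof.* The set $E$ is $P$-thick, and $\beta$-thin for all $\beta>P$. So Theorem 3(b) gives the second case. In the first case, Theorem 2(a) gives $D(E)\subset\operatorname{conv}E$, and we prove the reverse inclusion.

- Let $g\perp M_\Sigma(E)$. By Lemma 3, $u_g(y,A)=0$ for all $y\in E$ and all diagonal $A\in\mathcal S$. For diagonal $A$,
$$u_g(y,A)=\int_{(0,\infty)^P}e^{-\omega^TA\omega/4}\,\Theta_\omega(y)\,d\omega,\qquad\Theta_\omega(y)=\sum_{\omega'}G_{\omega'}(\omega'\cdot y),$$
where $\omega'$ runs over the vectors $(\omega_1,\pm\omega_2,\dots,\pm\omega_P)$. Repeat the argument of Theorem 1 with polynomials even in each coordinate. It gives $\Theta_\omega=0$ on $E$ for almost every $\omega$.

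- The vectors $\omega'$ are pairwise nonparallel, so a standard device for ridge functions applies (Pinkus 2015). Fix $\omega'$. For each other vector $\omega''$, differentiate $\Theta_\omega$ as a distribution in a direction orthogonal to $\omega''$ but not to $\omega'$. Only the $\omega'$ term survives. So $G_{\omega'}$ is a polynomial on the interval $\omega'\cdot E'$.

- Thus $\Theta_\omega$ is a polynomial on $\operatorname{conv}E'$ that vanishes on $E'$. It therefore vanishes on $\operatorname{conv}E$. Hence $u_g(x,\Sigma(x))=0$ there, and (1) applies. ∎

## Regression with Noisy Data

Let $Y_i\sim N(f(x_i),\eta^2)$ independently given $f$, with fixed sites $x_i\in E$ and $\eta>0$. Let $V_n(x)$ be the posterior variance of $f(x)$ given $Y_1,\dots,Y_n$ and $\Sigma(\cdot)$.

- **Theorem 5.**
  - (a) Assume the hypotheses of Theorem 3(a), and let the $x_i$ be dense in $E$. Almost surely, $V_n(x)\downarrow V_*(x\mid E)$ for all $x$. In particular, $V_n\to0$ on $\widehat E$.
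  - (b) For any $\Sigma(\cdot)$ and any $x$ with $q=\inf_{y\in E}Q_{xy}>0$, we have $V_n(x)\ge C^{-1}(\log n)^{-\nu}$ for $n\ge2$. Here $C$ depends only on $\nu$, $q$ and $\eta$.

The condition in (b) holds whenever $x\notin E$ and $\Sigma(\cdot)$ is bounded on $E$.

*Proof.*

- For (a), independence of the noise gives $V_n(x)\ge V(x\mid E)\ge V_*(x\mid E)$. A thick set has no isolated points, so each $y\in E_0$ is the limit of a subsequence of the $x_i$. Since $\Sigma(\cdot)$ is continuous at $y$, the running averages of the corresponding $Y_i$ converge to $f(y)$ in mean square. By (4) and Theorem 1, $\lim V_n(x)\le V_*(x\mid E)$.

- For (b), split $\rho$ into its parts on $|t|\le T$ and $|t|>T$, where $T\ge1$. This splits $f$ into independent processes $f_1+f_2$. The second has variance $p=\rho(|t|>T)\ge C^{-1}T^{-2\nu}$, and
$$0\le\operatorname{Cov}(f_2(x),f_2(x_i))\le p\,e^{-T^2q/2}.$$
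Revealing $f_1$ can only reduce the posterior variance. The covariance matrix of the remaining data is at least $\eta^2I$, so
$$V_n(x)\ge p-n\eta^{-2}p^2e^{-T^2q}.$$
Taking $T^2=\max\{1,\,q^{-1}\log(2n/\eta^2)\}$ gives $V_n(x)\ge p/2$. ∎

## Examples

These examples use the matrix exponential parameterization, and all statements hold almost surely.

1. **A ring of observations.** Take $P=2$, $\nu=1/2$ and $\alpha=3/2$.
   - The field $\Sigma(\cdot)$ is continuously differentiable, and $\mathbb E(f(x+h)-f(x))^2\asymp|h|$ as $h\to0$. So $f$ is as rough as a stationary exponential process.
   - An annulus of any positive width determines $f$ throughout its hole. This is the endpoint case $\alpha=\nu+d/2$.
   - A single circle determines no further value. If instead $\alpha\le1$, the circle determines the disc.

2. **Survey paths.** Take $\alpha\le\nu+1/2$, for instance equal smoothness in both layers.
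   - Two adjacent sides of a square determine exactly the triangle that they span.
   - In any dimension, a polygonal path joining all the vertices of a cube determines the whole cube.

3. **A straight transect.** Again take $\alpha\le\nu+1/2$.
   - A segment determines only itself.
   - An entire line determines $f$ at every point of $\mathbb R^P$. Indeed, the line is $1$-thick and $\omega\cdot E=\mathbb R$ for almost every $\omega$, so $V_*\equiv0$.

## Conclusions

The nonstationary Matérn covariance can keep the local roughness of the stationary form while losing its uncertainty away from the data. Under a full parameterization with $\alpha\le\nu+d/2$, observations on $d$-dimensional Lipschitz patches separate the process into its plane waves. The kriging variance then equals its general lower bound, and vanishes on the convex hull of a connected design. Two modelling choices rule out exact extrapolation from any given compact set. One is to use kernels of fixed shape. The other is to use an everywhere analytic parameterization with $\alpha>\nu+P/2$.

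The results have several limits. They condition on $\Sigma(\cdot)$, so they do not describe the extra uncertainty from estimating it, and they do not cover finite-rank approximations to its prior. Theorem 3 does not determine $D(E)$ for sets that are thick in some places and thin in others. Its part (b) also excludes draws that hit a singular point of the parameterization on $E$. Finally, Theorem 5(b) shows that the loss of uncertainty is slow with noisy data, and we have not found its exact rate.
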